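# Exact stability against unrestricted competitors in low-rank tomography with 2(q−1) missing Weyl coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d=q^2n$ with integers $q\ge3$ and $n\ge1$, and erase the Weyl coefficients of all nonidentity powers of $X_d^{d/q}$ and $Z_d^{d/q}$. For every $r<(q-1)n$ we find the optimal Frobenius stability constant between a state of rank at most $r$ and a state of arbitrary rank. Identifiability fails at $r=(q-1)n$. The case $q=3$ answers the main question left open by Eriksson; at $r=n$ it replaces his bound $17$ by the exact value $\sqrt5$. We also find the optimal constant for competitors of rank at most $s$, where $r\le s\le(q-1)n$. Eriksson's main theorem is the case $q=3$, $s=r$. All these constants are attained by explicit states, and they do not change when the erasure is enlarged to all $2(q^2-1)$ one-body coefficients of two $q$-level subsystems. The proof passes to pairs of probability arrays, eliminates the competitor by a sharp quadratic inequality, and moves the remaining array into a single row. The results concern this family of patterns, not arbitrary erasures.

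## 1 Problem, conventions and earlier work

A convex reconstruction from incomplete data can have any rank, even when the true state has low rank. Its error is therefore governed by the separation between a low-rank state and an arbitrary state. We compute this separation exactly for an infinite family of erasure patterns.

Fix integers $q\ge3$ and $n\ge1$, and put $k=q-1$ and $d=q^2n$. Let
$$X_d|j\rangle=|j+1 \bmod d\rangle,\qquad Z_d|j\rangle=e^{2\pi ij/d}|j\rangle,\qquad U=X_d^{d/q},\qquad V=Z_d^{d/q}.$$
We erase the coefficients of $U^i$ and $V^i$, $1\le i\le k$, in the orthogonal Weyl basis $\{X_d^aZ_d^b\}$.

The matrices $U,V$ commute and have order $q$, and $U^iV^j$ is traceless unless $q$ divides both $i$ and $j$. Hence all $q^2$ joint eigenspaces have dimension $n$. Identify them with the *cells* $|i\rangle\otimes|j\rangle\otimes\mathbb C^n$, $1\le i,j\le q$. The Hermitian part $\mathcal K_0$ of the erased span then consists of the matrices
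$$F\otimes I_q\otimes I_n+I_q\otimes G\otimes I_n \tag{1}$$
with $F,G$ real, diagonal and traceless. Allowing arbitrary traceless Hermitian $F,G$ gives a space $\mathcal K_1$ of dimension $2(q^2-1)$.

Throughout, $\mathcal K$ is any real subspace with $\mathcal K_0\subseteq\mathcal K\subseteq\mathcal K_1$. On Hermitian matrices, let $P$ be the orthogonal projection onto $\mathcal K$ and let $Q=I-P$. Write $\mathcal D_r$ for the density matrices of rank at most $r$, and set
$$C(r,s)=\sup_{\substack{\rho\in\mathcal D_r,\ \sigma\in\mathcal D_s\\ \rho\ne\sigma}}\frac{\|\rho-\sigma\|_F}{\|Q(\rho-\sigma)\|_F}\in[1,\infty],\qquad B(r)=C(r,d).$$
These constants use the Frobenius norm of the retained coefficients and involve no sampling model.

The closest work is Eriksson's [1], which treats $q=3$ and $\mathcal K=\mathcal K_0$. It determines $C(r,r)$, locates the threshold $r=2n$, proves $B(r)^2\le1+288n/(2n-r)$, and asks for the optimal $B(r)$. We take from it the additive spectral grid, the use of trace rearrangement, and the form of the singular example. The inertia criteria for uniqueness come from Carmeli, Heinosaari, Schultz and Toigo [2]. The link between strict-completeness and convex recovery is developed by Baldwin, Deutsch and Kalev [3]. More recently, Li, Sun and Zeng [4] gave pure-state uniqueness criteria for omitted Pauli observables, and Sun and Xu [5] found optimal condition numbers for positive semidefinite sensing with an $\ell_1$ data norm.

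Our question is also one about partial traces. If $D$ is traceless Hermitian with reductions $D_1,D_2$ to the first two factors, then for $\mathcal K=\mathcal K_1$ we have $qn\|PD\|_F^2=\|D_1\|_F^2+\|D_2\|_F^2$. Thus $C(r,s)=(1-\lambda/q)^{-1/2}$ means that $\lambda$ is optimal in
$$\|D_1\|_F^2+\|D_2\|_F^2\le n\lambda\|D\|_F^2,\qquad D\in\mathcal D_r-\mathcal D_s .$$
Such inequalities arise in the distillability problem for Werner states [6]. For $n=1$, the rank-constrained inequality of Fraser, Huber, Pozsgay and Vona [7, Theorem A], which also covers non-Hermitian matrices, gives $\lambda\le r+s$. For $n=1$ and $r,s\le k$ we obtain the exact value $1+2rs/(r+s)$ on state differences. The reduced rank $rs/(r+s)$ also appears in the norm comparison of Coles, Cerezo and Cincio [8].

Our bounded-rank argument uses the commutative case of subadditivity of linear entropy [9]. When $r=s$ is a multiple of $n$, it amounts to the classical fact that a graph with $j$ edges has Laplacian eigenvalues at most $j+1$ [10]. Unrestricted competitors require the new inequalities of Section 5.

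## 2 Exact constants and identifiability

Put $x=r/n$ and $y=s/n$. Write $x=m+z$, where $m\ge0$ is an integer and $0<z\le1$. Define
$$\kappa_x(\lambda)=\begin{cases}\dfrac{\lambda}{\min(x,1)}-1,&0<\lambda\le1,\\[2mm] \left(\dfrac{m}{\lambda-1}+\dfrac{z}{\lambda-z}\right)^{-1},&\lambda>1,\end{cases}$$
and likewise for other positive subscripts. As a function of $\lambda$, this increases continuously and strictly from $-1$ to $\infty$. For $\lambda>1$ it decreases strictly in $x$, and equals $(\lambda-1)/x$ when $x$ is an integer.

**Theorem 1** (Competitors of bounded rank). *Let $1\le r\le s\le kn$ and $r<kn$. The unique solution of*
$$\kappa_x(\lambda)+\kappa_y(\lambda)=2 \tag{2}$$
*satisfies $\lambda<q$, and $C(r,s)=(1-\lambda/q)^{-1/2}$. Two states with orthogonal supports attain this value. For $s=r$,*
$$\lambda=\begin{cases}2x,&x\le1,\\ \tfrac12\Bigl(m+1+2z+\sqrt{(m+1)^2-4z(1-z)}\Bigr),&1<x<k.\end{cases} \tag{3}$$
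*If $x,y$ are integers, then $\lambda=1+2xy/(x+y)$. For $r,s\ge kn$, the constant $C(r,s)$ is infinite.*

**Theorem 2** (Competitors of arbitrary rank). *Let $1\le r<kn$ and $x_0=k-2+2k/(k^2+1)$. Then $B(r)=(1-\lambda/q)^{-1/2}$, where $\lambda<q$ is determined as follows.*

*(i) If $x\le x_0$, then $\kappa_x(\lambda)+\kappa_k(\lambda)=2$. Thus $B(r)=C(r,kn)$.*

*(ii) If $x_0<x\le k-1$, then $\kappa_x(\lambda)+(\lambda+k-2)/(2k)=2$.*

*(iii) If $k-1<x<k$, then $\lambda=k+u$, where $u$ is the unique root in $\bigl(\frac{2k-2}{3k-1},1\bigr)$ of*
$$u(k+u)\bigl[(3k-1)u-2k+2\bigr]=z\bigl[-u^3+2qu^2+k(2k-1)u-k(k-1)\bigr]. \tag{4}$$

*In each case the value is attained by orthogonally supported states, with a competitor of rank at most $2kn$. For fixed $q$, as $r/n\uparrow k$,*
$$B(r)\sim\sqrt{\frac{2kn}{kn-r}},\qquad C(r,r)\sim\sqrt{\frac{kn}{kn-r}}. \tag{5}$$

Substituting $k=2$ answers the question of [1].

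**Corollary 3** (Four missing coefficients). *For $q=3$ and $1\le r<2n$, we have $B(r)=(1-L)^{-1/2}$, where*
$$L=\begin{cases}\dfrac{4x}{3(1+x)},&0<x\le1/3,\\[2mm] \dfrac{7x}{3(2+x)},&1/3\le x\le4/5,\\[2mm] \dfrac{4x}{4+x},&4/5\le x\le1.\end{cases}$$
*For $1<x<2$, $L$ is the unique root in $(4/5,1)$ of*
$$L(3L-2)(5L-4)=(x-1)(2-10L+12L^2-3L^3).$$

## 3 From state differences to probability arrays

For a real array $X$, let $R(X)$ and $S(X)$ be its vectors of row and column sums. We write $|\cdot|$ for Euclidean norms of vectors and arrays. A *probability array* is a nonnegative $q\times q$ array with total one.

Put $M=m+1$, $w_1=\dots=w_m=1$ and $w_M=z$. An *$x$-array* is a probability array $A$ together with a list of distinct cells $c_1,\dots,c_M$ containing its support. Write $a_l$ for its entry at $c_l$, and set
$$|A|_x^2=\sum_{l=1}^M a_l^2/w_l.$$
Call $A$ *ordered* if $a_1\ge\dots\ge a_M$ and each listed cell $(i,j)$ is preceded in the list by all other cells $(i',j')$ with $i'\le i$ and $j'\le j$. Define $y$-arrays in the same way, and put
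$$\Phi(A,N)=|R(A)-R(N)|^2+|S(A)-S(N)|^2-\lambda\bigl(|A|_x^2+|N|_y^2\bigr).$$

**Lemma 4** (Array reduction). *Let $0<\lambda<q$. Suppose that $\Phi(A,N)\le0$ for every ordered $x$-array $A$ and every $y$-array $N$. Suppose also that $\Phi(A,N)=0$ for some $x$-array and $y$-array with disjoint supports. Then $C(r,s)=(1-\lambda/q)^{-1/2}$, and orthogonally supported states attain it.*

*Proof.* Let $D$ be a nonzero element of $\mathcal D_r-\mathcal D_s$, rescaled so that its positive and negative parts have trace one. By min–max, $D$ has at most $r$ positive and at most $s$ negative eigenvalues.

The matrix $H=PD$ has the form (1) with $F,G$ traceless Hermitian. Let $f,g$ be their decreasing eigenvalue lists. Then $H$ has eigenvalues $f_i+g_j$, each repeated $n$ times, and $\|H\|_F^2=qn(|f|^2+|g|^2)$.

List the cells by decreasing $f_i+g_j$, breaking ties by increasing $i+j$. Assign the decreasing eigenvalues of $D$ to these cells in consecutive blocks of $n$. In each cell, let $A$ record the sum of the positive eigenvalues and $N$ the sum of the magnitudes of the negative ones. Then $A$ is an ordered $x$-array, and $N$ is a $y$-array listed from the other end.

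Cell $c_l$ receives at most $nw_l$ positive eigenvalues, and similarly for the negative ones. Cauchy–Schwarz within each cell gives $n\|D\|_F^2\ge|A|_x^2+|N|_y^2$. The trace of a product of Hermitian matrices is at most the inner product of their decreasing eigenvalue lists, so
$$\|H\|_F^2=\operatorname{Tr}(HD)\le f\cdot R(A-N)+g\cdot S(A-N).$$
Another application of Cauchy–Schwarz yields
$$qn\|PD\|_F^2\le|R(A-N)|^2+|S(A-N)|^2\le n\lambda\|D\|_F^2.$$
Since $\|QD\|_F^2=\|D\|_F^2-\|PD\|_F^2$, this is the required upper bound.

Now take disjointly supported arrays with $\Phi=0$. Choose a projector $\Pi_l$ of rank $nw_l$ inside cell $c_l$, and put $\rho=\sum_l a_l\Pi_l/(nw_l)\in\mathcal D_r$. Construct $\sigma\in\mathcal D_s$ from $N$ in the same way. Then $n\|\rho-\sigma\|_F^2=|A|_x^2+|N|_y^2$. The projection of $\rho-\sigma$ onto $\mathcal K_0$ has squared norm
$$\frac{|R(A-N)|^2+|S(A-N)|^2}{qn}=\frac\lambda q\|\rho-\sigma\|_F^2.$$
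Its projection onto $\mathcal K\supseteq\mathcal K_0$ is at least as large. □

Call two cells *separated* if they share neither a row nor a column. For a probability array $X$, let $\delta(X)=\sum X_cX_{c'}\ge0$, summed over ordered pairs of separated cells. Inclusion–exclusion for two independent cells drawn from $X$ gives
$$|R(X)|^2+|S(X)|^2=1+|X|^2-\delta(X). \tag{6}$$

We will also use the formula
$$\kappa_x(\lambda)=\min\Bigl\{\sum_{l=1}^M(\lambda/w_l-1)a_l^2:\ a_l\ge0,\ \sum_l a_l=1\Bigr\}. \tag{7}$$
For $\lambda>1$ this is Cauchy–Schwarz, with minimizer $a_l=\kappa_x(\lambda)w_l/(\lambda-w_l)$. For $\lambda\le1$ and $m\ge1$, the sum is at least $(\lambda-1)\sum a_l^2\ge\lambda-1$, with equality at $a_1=1$. The case $m=0$ is immediate.

## 4 Competitors of bounded rank

*Proof of Theorem 1.* We have $\kappa_x(q)>\kappa_k(q)=1$ and $\kappa_y(q)\ge1$, so the root of (2) is below $q$.

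The products $R(A)\cdot R(N)$ and $S(A)\cdot S(N)$ are nonnegative. Dropping them and using (6) and (7) gives
$$\Phi(A,N)\le2-\kappa_x(\lambda)-\kappa_y(\lambda)=0.$$
For equality, place the minimizer of (7) in the cells $(1,2),\dots,(1,\lceil x\rceil+1)$. Place the corresponding minimizer for $y$ in $(2,1),\dots,(\lceil y\rceil+1,1)$. These cells exist because $x,y\le k$. Both dropped products vanish, as do $\delta(A)$ and $\delta(N)$. Lemma 4 now gives $C(r,s)$.

For $s=r$ the equation is $\kappa_x(\lambda)=1$. If $x\le1$, its solution is $2x$. If $x>1$, it is the root above one of $\lambda^2-(m+1+2z)\lambda+(m+2)z=0$. This proves (3). For integer $x,y$, equation (2) reads $(\lambda-1)(1/x+1/y)=2$.

Finally, $(|1\rangle\langle1|\otimes I_q-I_q\otimes|1\rangle\langle1|)\otimes I_n$ lies in $\mathcal K_0$ and is a difference of two orthogonal projectors of rank $kn$. Their normalizations are distinct states with the same data. □

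## 5 Competitors of arbitrary rank

In this section $s=d$, so $N$ is any probability array and $|N|_y=|N|$. Since $x<k$, we have $M\le k$. Abbreviate $R=R(N)$ and $S=S(N)$, and let $R_*,S_*$ be their smallest entries. By (6),
$$\Phi(A,N)=1-\delta(A)-\sum_l(\lambda/w_l-1)a_l^2+\Psi, \tag{8}$$
where
$$\Psi=|R|^2+|S|^2-\lambda|N|^2-2R(A)\cdot R-2S(A)\cdot S.$$
The two products discarded in Section 4 must now be kept. They are at least $R_*$ and $S_*$, respectively.

### 5.1 Eliminating the competitor

**Lemma 5** (Marginal inequalities). *Every probability array $N$ satisfies*
$$|R|^2+|S|^2-k|N|^2\le\tfrac1k+2R_*+2S_*, \tag{9}$$
$$|R|^2+\tfrac qk|S|^2-q|N|^2\le\tfrac1k+2R_*. \tag{10}$$

*Proof.* For a real $\ell\times\ell$ array $X$ with total $\theta$, put
$$X^\circ_{ij}=X_{ij}-R(X)_i/\ell-S(X)_j/\ell+\theta/\ell^2.$$
This array has zero row and column sums, and orthogonality gives
$$|R(X)|^2+|S(X)|^2-\ell|X|^2=\theta^2/\ell-\ell|X^\circ|^2. \tag{11}$$
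Permute the rows and columns of $N$ so that $R_*=R_1$ and $S_*=S_1$.

Let $N'$ be the $k\times k$ array left after deleting the first row and column, and let $\theta$ be its total. Put $b=(N_{1j})_{j\ge2}$ and $b'=(N_{i1})_{i\ge2}$. By (11) for $N'$, the left side of (9) is at most
$$\theta^2/k+R_1^2+S_1^2+2S(N')\cdot b+2R(N')\cdot b'+(1-k)(|b|^2+|b'|^2).$$
This is at most $1/k+R_1(R_1+2\theta)+S_1(S_1+2\theta)$. Since $R_1+\theta\le1$ and $S_1+\theta\le1$, inequality (9) follows.

For (10), let $b$ now denote the whole first row. Each column of $N^\circ$ sums to zero, so its squared norm is at least $q/k$ times the square of its first entry. The first row of $qN^\circ$ is $qb-S$ with its mean subtracted. Hence
$$kq|N^\circ|^2\ge|qb-S|^2-\frac{(qR_1-1)^2}{q}\ge|S|^2-2kR_1-\frac1q,$$
where we used $q|b|^2\ge R_1^2$ and $b\cdot S\le R_1$. Insert this in (11) for $N$, and use $1/q+1/(kq)=1/k$. □

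*Proof of Theorem 2(i).* Direct substitution gives $\kappa_{x_0}(k)=1+1/k$ and $\kappa_k(k)=1-1/k$. Thus $x\le x_0$ forces $\lambda\le k$.

We claim that $\Psi\le1-\kappa_k(\lambda)$ for $0<\lambda\le k$. For $\lambda\le1$, (6) gives $\Psi\le1+(1-\lambda)|N|^2\le2-\lambda$, which is the claim. At $\lambda=k$ the claim follows from (9). Between $1$ and $k$ both sides are affine in $\lambda$.

Now (7) and (8) give $\Phi\le2-\kappa_x(\lambda)-\kappa_k(\lambda)=0$. The arrays of Section 4 with $y=k$ give equality, and Lemma 4 applies. □

For the rest of the section assume $k<\lambda<q$, and put
$$\mu=\lambda-1,\qquad \nu=\lambda/k-1\in(0,1/k).$$
For a probability vector $\gamma\in\mathbb R^q$, define
$$\chi(\gamma)=\min_\beta\bigl(\nu|\beta|^2+2\gamma\cdot\beta\bigr),$$
where $\beta$ ranges over probability vectors. For every real $\tau$, with positive parts taken entrywise,
$$\nu|\beta|^2+2\gamma\cdot\beta=2\tau-\frac{|(\tau-\gamma)_+|^2}{\nu}+\frac{|\nu\beta-(\tau-\gamma)_+|^2}{\nu}+2(\gamma-\tau)_+\cdot\beta. \tag{12}$$
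Consequently
$$\chi(\gamma)\ge2\tau-|(\tau-\gamma)_+|^2/\nu. \tag{13}$$
Equality holds when $\sum_j(\tau-\gamma_j)_+=\nu$, as the choice $\beta=(\tau-\gamma)_+/\nu$ shows. If $\gamma$ has a zero entry, this optimal $\tau$ lies in $(0,\nu]$.

**Lemma 6** (Competitor bound). *For every $x$-array $A$ and probability array $N$,*
$$\Psi\le1/k-\chi(S(A)).$$
*If $A$ is supported in the first row, equality holds for $N_{1j}=0$ and $N_{ij}=\beta_j/k$, $i\ge2$, where $\beta$ attains $\chi(S(A))$.*

*Proof.* Add $1-k\nu$ times (9) to $k\nu$ times (10). This gives
$$|R|^2+(1+\nu)|S|^2-\lambda|N|^2\le1/k+2R_*+2(1-k\nu)S_*.$$
With $\gamma=S(A)$, it follows that
$$\Psi\le1/k-\nu|S|^2-2\gamma\cdot S+2(1-k\nu)S_*.$$
Because $M<q$, the vector $\gamma$ has a zero entry. Its optimal $\tau$ therefore satisfies
$$\sum_j(\gamma_j-\tau)_+=1-q\tau+\nu\ge1-k\nu.$$
Taking $\beta=S$ in (12) gives $\nu|S|^2+2\gamma\cdot S\ge\chi(\gamma)+2(1-k\nu)S_*$, which proves the bound.

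For the stated array $N$, we have $|R|^2=1/k$, $S=\beta$, $|N|^2=|\beta|^2/k$ and $R(A)\cdot R=0$. These give equality. □

### 5.2 Moving the low-rank array into one row

Moving $A$ into one row removes the penalty $\delta(A)$ in (8). It also leaves fewer empty columns for the competitor, which can increase $\chi$. The next lemma shows that the gain covers the loss once the first $m$ masses are equalized.

**Lemma 7** (Straightening). *Let $A$ be an ordered $x$-array with $m\ge1$. Put*
$$t=a_M,\qquad \bar a=\frac{1-t}{m},\qquad \alpha_t=(\underbrace{\bar a,\dots,\bar a}_{m},t,0,\dots,0)\in\mathbb R^q.$$
*Then every probability array $N$ satisfies*
$$\Phi(A,N)\le1+\frac1k-E(t),\qquad E(t)=\frac\mu m(1-t)^2+\Bigl(\frac\lambda z-1\Bigr)t^2+\chi(\alpha_t).$$

*Proof.* We have $c_1=(1,1)$. Transposing both arrays preserves $\Phi$, so we may assume $c_2=(1,2)$. Put $T=\sum_{l\le m}(a_l-\bar a)^2$. By (8) and Lemma 6, it suffices to prove
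$$\delta(A)+\mu T+\chi(S(A))\ge\chi(\alpha_t). \tag{14}$$
We use the bounds $t\le1/M\le\bar a$, $\nu<1/k\le1/M$ and $\mu>m$. We also use
$$(\tau-a)_+\le\frac\tau b\,|b-a|\qquad(a\ge0,\ 0<\tau\le b), \tag{15}$$
which follows from $\tau-a\le\tau(1-a/b)$.

*Case 1: all listed cells lie in the first row.* Then $S(A)=(a_1,\dots,a_m,t,0,\dots,0)$. Apply (13) to this vector with the optimal $\tau$ for $\alpha_t$. Since $\tau\le\nu\le\bar a$, inequality (15) gives
$$\chi(S(A))\ge\chi(\alpha_t)-\frac{\tau^2}{\nu\bar a^2}T\ge\chi(\alpha_t)-\nu k^2T.$$
As $\mu-\nu k^2=(k-1)(1-k\nu)\ge0$, inequality (14) follows.

In the remaining cases, the first listed cell outside the first row is $c_p=(2,1)$, with $3\le p\le M$. Put $v=a_p$. The cell $c_p$ is separated from $c_2,\dots,c_{p-1}$. Every later cell is separated from at least one of $c_1,c_2,c_p$, and each of these has mass at least $v$. Counting these distinct pairs gives
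$$\delta(A)\ge2v(1-a_1-v). \tag{16}$$

*Case 2: $p=M$.* Here $m\ge2$, $v=t$, and $t,\nu\le1/3$. The vector $S(A)$ consists of $a_1+t,a_2,\dots,a_m$ followed by $J=q-m\ge2$ zeros. Taking $\tau=\nu/J$ in (13) and using (15), we obtain
$$\chi(S(A))\ge\frac\nu J-\frac{\nu}{J^2\bar a^2}T\ge\frac\nu J-\frac M4T.$$
Moreover $\mu-M/4\ge(3m-1)/4\ge5/4$.

Put $\varepsilon=a_1-\bar a$, so that $T\ge m\varepsilon^2/(m-1)$. Using (16) and minimizing over $\varepsilon$ gives
$$\begin{aligned}\delta(A)+\tfrac54T&\ge\frac{2(m-1)}m\,t(1-t)-2t\varepsilon+\frac{5m}{4(m-1)}\varepsilon^2\\&\ge\frac{2(m-1)}m\Bigl(t-\frac75t^2\Bigr)\ge t-\frac75t^2.\end{aligned}$$
So the left side of (14) is at least $\nu/J+t-\frac75t^2$.

To bound the right side, put mass $\beta_M=(1-3t)/J$ on coordinate $M$. Spread the rest equally over the last $J-1$ coordinates, where $\alpha_t$ vanishes. Then
$$\begin{aligned}\chi(\alpha_t)&\le\frac\nu J+\frac{9\nu t^2}{J(J-1)}+\frac{2t(1-3t)}J\\&\le\frac\nu J+\frac2J\Bigl(t-\frac32t^2\Bigr)\le\frac\nu J+t-\frac32t^2.\end{aligned}$$
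This proves (14).

*Case 3: $p\le m$.* Here $m\ge3$. A point mass on a zero coordinate gives $\chi(\alpha_t)\le\nu$, while $|\beta|^2\ge1/q$ gives $\chi(S(A))\ge\nu/q$. Their difference is at most $k\nu/q\le1/(m+2)$. It is therefore enough to show
$$\delta(A)+mT\ge\frac1{m+2}. \tag{17}$$

Let $a'=(1-t-v)/(m-1)$ be the mean of the masses $a_l$ with $l\le m$ and $l\ne p$. Put $\varepsilon=a_1-a'$. Splitting off first $v$ and then $a_1$ gives
$$T\ge\frac{m-1}m(a'-v)^2+\frac{m-1}{m-2}\varepsilon^2.$$
Combine this with (16) and minimize over $\varepsilon$ to get
$$\delta(A)+mT\ge2v(1-v-a')-\frac{m-2}{m(m-1)}v^2+(m-1)(a'-v)^2.$$
Set $b=2-(m+1)t\in[1,2]$ and $\Gamma=m^2-2m+3+2/m$. Substituting the value of $a'$ yields
$$(m-1)\bigl(\delta(A)+mT\bigr)\ge(1-t)^2-2bv+\Gamma v^2\ge(1-t)^2-b^2/\Gamma.$$
Now $12\Gamma-5(m+1)^2=(m-3)(7m^2-13m-8)/m\ge0$. Hence
$$(m+1)^2(m-1)\bigl(\delta(A)+mT\bigr)\ge(m-1+b)^2-\tfrac{12}5b^2.$$
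The right side is concave in $b$. At $b=1$ and $b=2$, it exceeds $(m+1)^2(m-1)/(m+2)$ by
$$m+\frac3{m+2}-\frac{17}5\qquad\text{and}\qquad 3m+\frac3{m+2}-\frac{48}5,$$
respectively. Both are nonnegative for $m\ge3$. This proves (17). □

### 5.3 Solving the scalar problem

*Proof of Theorem 2(ii).* Here $m=k-2$, and the defining equation is
$$\kappa+\nu/2=1+1/k,\qquad \kappa=\kappa_x(\lambda).$$
Its unique root lies in $(k,q)$, because $\kappa_x(k)<1+1/k$ and $\kappa_x(q)\ge k/(k-1)>1+1/k$.

If $m=0$, then $q=3$ and $S(A)$ is a point mass. Taking $\tau=\nu/2$ in (13) gives $\chi(S(A))\ge\nu/2$. Then $\Phi\le0$ by (7), (8) and Lemma 6.

Suppose $m\ge1$. By (7), the first two terms of $E(t)$ sum to $\kappa+g(t-t_0)^2$, where $t_0=1-m\kappa/\mu$ and $gt_0=\mu/m\ge1$. The defining equation gives
$$\mu t_0=\frac2k+\frac{3k-2}2\,\nu\ge k\nu,$$
so $t_0\ge\nu$. The last two entries of $\alpha_t$ are zero. Apply (13) with $\tau=\nu/2$, and then (15) with $b=t_0$, to obtain
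$$\chi(\alpha_t)\ge\frac\nu2-\frac{(\nu/2-t)_+^2}{\nu}\ge\frac\nu2-\frac{\nu}{4t_0^2}(t-t_0)^2\ge\frac\nu2-g(t-t_0)^2.$$
Thus $E(t)\ge\kappa+\nu/2=1+1/k$, and Lemma 7 gives $\Phi\le0$.

For equality in either case, place the minimizer of (7) in the first $k-1$ cells of the first row. Take $N$ uniform on the $2k$ cells lying in the last two columns and outside the first row. Then $\Psi=1/k-\nu/2$, so $\Phi=0$. Lemma 4 applies. □

*Proof of Theorem 2(iii).* Here $m=k-1$, $0<z<1$ and $\alpha_t=(\bar a,\dots,\bar a,t,0)$. For $0\le t\le1/k$, the choice $\tau=(\nu+t)/2\le\bar a$ in (13) gives
$$\chi(\alpha_t)\ge\frac\nu2+t-\frac{t^2}{2\nu}. \tag{18}$$
If $t\le\nu$, equality is attained by
$$\beta=\Bigl(0,\dots,0,\frac{\nu-t}{2\nu},\frac{\nu+t}{2\nu}\Bigr). \tag{19}$$
Write $u=\lambda-k=k\nu$. Then (18) becomes $E(t)-1-1/k\ge\Delta-2ht+gt^2$, where now
$$\Delta=\frac{(3k-1)u-2k+2}{2km},\qquad h=\frac12+\frac um,\qquad g=\frac um+\frac{k+u}z-\frac k{2u}.$$

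Expansion shows that $2kmuz(g\Delta-h^2)$ equals the left side of (4) minus its right side. This difference is negative at $u=(2k-2)/(3k-1)$, where $\Delta=0$. At $u=1$ it equals $q^2(1-z)>0$. Hence (4) has a root in the stated interval.

At any such root, $\Delta>0$ and
$$\Delta-2ht+gt^2=(\Delta-ht)^2/\Delta\ge0.$$
Lemma 7 gives $\Phi\le0$. The square vanishes at $t_*=\Delta/h>0$, and $t_*<\nu$ because
$$\nu h-\Delta=\frac{(1-u)(k-1-u)}{km}>0.$$
Let $A$ have first row $\alpha_{t_*}$, and construct $N$ from (19) as in Lemma 6. The supports are disjoint, $N$ occupies $2k$ cells, and $\Phi=0$.

Lemma 4 now gives $B(r)^2=q/(1-u)$. This holds for every root in the interval, so the root is unique. □

## 6 The singular boundary and convex reconstruction

*Proof of (5).* Near the threshold, $m=k-1$ and $k-x=1-z$. Formula (3) has value $q$ and derivative $q/k$ at $z=1$. Therefore $C(r,r)^2=q/(q-\lambda)\sim k/(1-z)$.

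For $B(r)$, rewrite (4) as
$$(1-z)\bigl[-u^3+2qu^2+k(2k-1)u-k(k-1)\bigr]=k(1-u)\bigl[3u^2+(3k-2)u-k+1\bigr].$$
The root lies in $[2/5,1]$, where the right bracket is bounded away from zero. Thus $z\to1$ forces $u\to1$. The two brackets then tend to $q^2$ and $2q$. Hence $B(r)^2=q/(1-u)\sim2k/(1-z)$. This completes the proof of Theorem 2. □

The next statement removes a factor of two from the recovery bound of [1] and allows approximately low-rank states.

**Corollary 8** (Least-squares recovery). *Let $1\le r<kn$. Let $\rho$ be any density matrix, and let $\eta$ be its Frobenius distance from $\mathcal D_r$. Suppose $Y$ is Hermitian and $\|Y-Q\rho\|_F\le\epsilon$. Every minimizer $\widehat\rho$ of $\|Q\sigma-Y\|_F$ over all density matrices $\sigma$ satisfies*
$$\|\widehat\rho-\rho\|_F\le B(r)(\epsilon+\eta).$$
*The constant cannot be reduced, even for $\eta=0$.*

*Proof.* The point $Q\widehat\rho$ is the projection of $Y$ onto the compact convex set $Q\mathcal D_d$, which contains $Q\rho$. Such projections are nonexpansive. Hence $D=\rho-\widehat\rho$ satisfies $\|QD\|_F\le\epsilon$.

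Choose $\rho'\in\mathcal D_r$ at distance $\eta$ from $\rho$, and put $D'=\rho'-\widehat\rho$. Suppose that $\epsilon+\eta<\|D\|_F/B(r)$. Then $PD$ and $D'$ are nonzero and make acute angles $\varphi,\psi$ with $D$, where
$$\sin\varphi+\sin\psi\le(\epsilon+\eta)/\|D\|_F<1/B(r)\le1.$$
In particular $\varphi+\psi<\pi/2$. The angle between $D'$ and $PD\in\mathcal K$ is at most $\varphi+\psi$. Therefore
$$\|QD'\|_F/\|D'\|_F\le\sin(\varphi+\psi)<1/B(r),$$
which contradicts the definition of $B(r)$.

For sharpness, take an extremal pair $\rho,\sigma$ from Theorem 2. Set $Y=Q\sigma$, $\widehat\rho=\sigma$ and $\epsilon=\|Q(\rho-\sigma)\|_F$. □

## 7 Scope, checks and open cases

Only the grid structure and the equal multiplicities were used. The results therefore hold for any two commuting unitaries of order $q$ whose $q^2$ joint eigenspaces all have dimension $n$.

No step relies on machine computation. Three specializations with $q=3$ can be checked directly.

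- For $1<x<2$, formula (3) gives $\lambda=x+\sqrt{x^2-3x+3}$, in agreement with [1].
- For $r=n$, take $\rho$ uniform on one cell and $\sigma$ uniform on the four cells separated from it. The erased fraction of $\|\rho-\sigma\|_F^2$ is $4/5$, matching $B(n)=\sqrt5$.
- For $n=533$ and $r=848$, equation (4) has the root $u=7/10$. Then $t_*=5/16$, $\beta=(0,3/56,53/56)$ and $B(r)=\sqrt{10}$.

The constant $C(r,s)$ is symmetric and nondecreasing in each rank. Theorems 1 and 2 therefore determine it for every pair $r\le s$ outside the region
$$x_0n<r<kn,\qquad kn<s<2kn.$$
In that region they give only $C(r,kn)\le C(r,s)\le B(r)$. The exact value there is not determined here, nor are the constants for rectangular grids, unequal multiplicities, or three or more subsystems.
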